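# Almost Uniform Generation of Graphs with Any Bound on Induced Width, with Extensions to Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that, for any $n$ and $k$, generates an almost uniformly distributed labelled graph with $n$ nodes and induced width (treewidth) at most $k$, in time $n^{O(\log n)}$. It rests on a second result: the exact induced width of a uniformly distributed graph of this kind can be computed in expected time $n^{O(\log n)}$. As a bound valid for all $k$, the latter is optimal under the Strongish Planted Clique Hypothesis. Both algorithms extend to Bayesian networks whose width is measured along topological orderings. When arbitrary orderings are allowed, we generate Bayesian networks almost uniformly in time $2^{O(k^2)}n^{O(1)}$.

## 1 INTRODUCTION

Experiments with graphical models call for random instances of controlled difficulty, and the usual measure of difficulty is the induced width, also known as treewidth. Some graph of width at most $k$ is easily obtained by deleting edges from a $k$-tree. That procedure, however, favors graphs contained in many $k$-trees, and so it biases any average taken over its output.

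Ide, Cozman and Ramos [9] asked for a generator without such bias. They built a Markov chain whose limit is uniform on connected directed acyclic graphs (DAGs) of bounded induced width. Every step of the chain requires a width test, and this test is NP-hard [2]. They therefore replaced the exact width by the value returned by a heuristic. This leaves a basic question: does the hardness of the test really stand in the way of uniform generation? A generator has to test only the graphs that it meets.

For undirected graphs and fixed $k$ the question has been answered. Zou et al. [20] count and sample graphs of treewidth at most $k$ exactly, in time $f(k)n^{O(1)}$. Their function $f$ is non-elementary, and they leave open whether an elementary one is possible. Polynomial dependence on $k$ is known for chordal graphs [8], whose width is easy to compute. For general graphs, the width test alone takes time $n^{O(k)}$ by the method of [2] and $2^{O(k^2)}n^{O(1)}$ by that of [12].

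In this paper $k$ is part of the input. We call a generator *almost uniform* if it attains any total variation error $\varepsilon$ at the price of a factor $\varepsilon^{-O(1)}$ in time. We prove the following.

1. For every $k$, graphs of induced width at most $k$ can be generated almost uniformly, and counted approximately, in time $n^{O(\log n)}$ (Theorem 4).
2. For every $k$, the exact width of a uniformly distributed graph of width at most $k$ can be found in expected time $n^{O(\log n)}$ (Theorem 2). A bound $n^{o(\log n)}$ for all $k$ would refute the Strongish Planted Clique Hypothesis (Theorem 5).
3. Both upper bounds hold for Bayesian networks if the width is minimized over topological orderings.
4. For Bayesian networks with the width minimized over all orderings, as in [9], and also for undirected graphs, almost uniform generation and approximate counting take time $2^{O(k^2)}n^{O(1)}$ (Theorem 4).

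All these algorithms can be restricted to connected networks. The last bound is quasi-polynomial when $k=O(\log n)$, the range in which variable elimination on binary variables is polynomial. For the class of [9] we do not obtain a quasi-polynomial bound for all $k$.

The main idea is to turn the bias of edge deletion into a tool. Assign each graph to the first $k$-tree that contains it. The graphs assigned to one $k$-tree form an increasing event. Hence a uniformly distributed graph is at least as hard to separate as a random subgraph of a $k$-tree, and we show that the latter has few useful separators, whatever the $k$-tree. Results in the same spirit are known for coloring [5]; we know of none for treewidth.

Section 2 fixes the terminology. Section 3 treats the computation of width, and Section 4 builds the generator. Section 5 collects applications, including the lower bound.

## 2 BASIC CONCEPTS

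Throughout, $V=\{1,\dots,n\}$ and $1\le k\le n-1$, and logarithms have base 2. All constants hidden in $O(\cdot)$ are absolute. Randomized algorithms may draw uniform integers from any range.

Given an ordering of an undirected graph, visit the nodes from last to first and make the earlier neighbors of each node pairwise adjacent. The result is the *induced graph*. The *induced width* along the ordering is the largest number of earlier neighbors that a node has in this graph.

We treat three models together. In each of them a *network* is a set of *factors*. The *family* of a node in a DAG is that node together with its set of parents.

| Model | Network | Factors | Allowed orderings |
|---|---|---|---|
| U | undirected graph | edges | all |
| T | DAG | arcs | topological |
| B | DAG | families | all |

The *interaction graph* joins two nodes when they occur in a common factor. It is, respectively, the graph itself, the skeleton, and the moral graph. Adjacency and components always refer to the interaction graph, and $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$. The *width* of a network is the least induced width of its interaction graph along an allowed ordering. We write $\mathcal C=\mathcal C(n,k)$ for the set of networks on $V$ of width at most $k$.

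Model B has the notion of width used in [9]. Along a topological ordering, visiting a node joins its parents, so the skeleton and the moral graph have the same induced graph. Thus model T differs from model B only in the orderings allowed. Its width is studied in phylogenetics under the name of node scanwidth [18].

A *$k$-tree* is built along an ordering. The first $k+1$ nodes form a clique, and each later node is joined to a clique of $k$ earlier nodes. The cliques of size $k+1$ are the *bags*. We use three standard facts [3, 7, 17].

**(F1)** Let $C_v$ be the component containing $v$ in the set consisting of $v$ and all later nodes. The earlier neighbors of $v$ in the induced graph are exactly $N(C_v)$.

**(F2)** A graph on $V$ has induced width at most $k$ along an ordering if and only if it is a subgraph of a $k$-tree built along that ordering. Such a $k$-tree also contains the induced graph. The $n-k$ bags of a $k$-tree can be arranged in a tree so that adjacent bags share $k$ nodes and the bags containing any given node form a subtree. Every clique lies in a bag, and the $k$-tree can be built starting from any bag.

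**(F3)** (Harris's inequality.) Keep each element of a finite set independently with probability $1/2$. If $A$ is an increasing event of positive probability and $D$ is a decreasing event, then $\Pr(D\mid A)\le\Pr(D)$.

The next definitions follow the dynamic program of Arnborg, Corneil and Proskurowski [2]. Let $0\le j\le n-1$.

- A *$j$-block* is a connected set $C$ with $|N(C)|\le j$ and $|C|\le n-j-1$ that contains a node $v$ for which all components of $C-v$ are $j$-blocks. Any such $v$ is a *pivot*. In model T we also require that no arc leave $C$.
- A *$j$-pile* is a set $X$, possibly empty, with $|N(X)|\le j+1$, all of whose components are $j$-blocks.
- A *$j$-base* is a set $R$ of $j+1$ nodes such that $V-R$ is a $j$-pile.

Deleting a pivot from a $j$-block leaves a $j$-pile.

**Lemma 1** *A network has width at most $j$ if and only if it has a $j$-base.*

*Proof.* Take an allowed ordering of induced width at most $j$, and let $R$ be its first $j+1$ nodes. For $v\notin R$, the components of $C_v-v$ are sets $C_u$ with $u$ later than $v$. In model T no arc leaves $C_v$. By (F1) and backward induction, $C_v$ is a $j$-block with pivot $v$. The components of $V-R$ are sets of this form, so $R$ is a $j$-base.

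Conversely, list a base $R$ first, topologically in model T. Then list the components of $V-R$ one after another, where a block $C$ is listed as a pivot $v$ followed, recursively, by the components of $C-v$. This ordering is allowed. By (F1), the earlier neighbors of the pivot of $C$ are $N(C)$, so the induced width is at most $j$. QED

## 3 COMPUTING THE WIDTH OF RANDOM NETWORKS

This section concerns models U and T. Procedure Lists (Figure 1) builds blocks from smaller blocks and never tabulates infeasible subproblems. This style of dynamic programming was introduced for treewidth by Tamaki [19].

For a list $\mathcal L$ of blocks, let $\mathcal L[S]$ consist of those $C\in\mathcal L$ with $C\cap S=\emptyset$ and $N(C)\subseteq S$. Each of them is a component of $V-S$.

```
Procedure Lists
Input: A network, an integer j, and a set W of nodes.
Output: A list 𝓛 of blocks and a list 𝓢 of sets.
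01. Start with 𝓛 empty and 𝓢 = {∅}.
02. Repeat until neither list grows:
03.   For each S in 𝓢 and C in 𝓛, put S' = S ∪ N(C);
        add S' to 𝓢 if |S'| ≤ j+1 and S' is the union of
        the neighborhoods of the members of 𝓛[S'].
04.   For each S in 𝓢 and v in W, consider the sets C formed
        by v and some members of 𝓛[S ∪ {v}] adjacent to v;
        add C to 𝓛 if |C| ≤ n-j-1, |(S ∪ N(v)) - C| ≤ j,
        and (in model T) C contains all children of v.
```

**Figure 1.** Procedure Lists.

**Lemma 2** *Procedure Lists returns the $j$-blocks contained in $W$ and the neighborhoods of the $j$-piles contained in $W$. It reads only factors that meet $W$. At any moment, the time it has used is polynomial in $n$ and the current lengths of the lists. For $W=V$, a further computation polynomial in the same quantities finds a $j$-base or shows that none exists.*

*Proof.* A set added in line 03 is the neighborhood of the pile $\bigcup\mathcal L[S']$. A set $C$ added in line 04 is connected and satisfies $N(C)\subseteq(S\cup N(v))-C$. It is therefore a block with pivot $v$.

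Suppose that all components of a pile have been listed. Every union of some of them is a pile, so line 03 reaches the neighborhood of the whole pile by adding one component at a time. Now let $C\subseteq W$ be a block with pivot $v$. By induction on $|C|$, the components of $C-v$ are listed, and so is $S=N(C-v)$. As $N(C)=(S\cup N(v))-C$, line 04 adds $C$.

For fixed $S$ and $v$, line 04 selects a subfamily of disjoint sets under at most three linear constraints. They concern the total size, the number of neighbors of $v$ covered, and the number of children of $v$ covered. All three totals lie in $\{0,\dots,n\}$, so a knapsack table enumerates the solutions with polynomial delay. Different solutions give different blocks. The time bound follows.

Finally, look for $S\in\mathcal S$ such that $X=\bigcup\mathcal L[S]$ has at least $n-j-1$ nodes. If $R$ is a base, then $S=N(V-R)$ qualifies. Given any such $S$, delete pivots of components of $X$, one at a time, until exactly $n-j-1$ nodes remain. The complement is a base. QED

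Let $F(G)$ be the maximum, over $0\le j\le k$, of the total number of $j$-blocks, $j$-bases and neighborhoods of $j$-piles in $G$. We now show that $F(G)$ is usually small.

Fix a $k$-tree $K$, and define
$$d(S)=\min\{|B-S| : B\text{ is a bag of }K\}.$$
For a positive integer $t$, call a spanning subgraph $G$ of $K$ *$t$-split* if $V$ has a partition $S,X,Y$ such that
$$|S|\le k+1,\qquad d(S)\ge 2t,\qquad |X|\ge t,\qquad |Y|\ge t,$$
and no edge of $G$ joins $X$ to $Y$. Being $t$-split is a decreasing event. We bound its probability by counting cuts, a familiar device in network reliability [10].

**Lemma 3** *Let $G$ keep each edge of $K$ independently with probability $1/2$. If $t\ge32\log n$, then $G$ is $t$-split with probability at most $2^{1-t^2/4}$.*

*Proof.* Fix $S$ with $|S|\le k+1$ and $d(S)=r\ge2t$. Consider a partition $X,Y$ of $V-S$ with $|X|,|Y|\ge t$. Let $e$ be the number of edges of $K$ between $X$ and $Y$.

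We first show that $e\ge tr/2$. Every bag has at least $r$ nodes in $X\cup Y$. If some bag has at least $t$ nodes on each side, that bag alone gives the bound. Otherwise each bag has fewer than $t$ nodes on exactly one side. Adjacent bags share at least $r-1\ge2t-1$ nodes of $X\cup Y$, so this side is the same for both. It is then the same for all bags; say it is $X$. Each node of $X$ lies in a bag and so has at least $r-t\ge r/2$ neighbors in $Y$. Again $e\ge tr/2$.

Next, list $V-S$ in the order in which $K$ was built. Each node after the first $r-1$ has at least $r-1$ earlier $K$-neighbors in $V-S$. Call such a node *deviant* if at least half of these neighbors lie on the other side. If there are $\mu$ deviant nodes, then $e\ge\mu(r-1)/2$. Averaging the two bounds gives
$$e\ge tr/4+\mu(r-1)/4.$$

After the first $r-1$ nodes, a node that is not deviant follows the strict majority of its earlier neighbors. So a partition is determined by the sides of the first $r-1$ nodes, together with the deviant nodes and their sides. At most $2^{r-1}(2n)^\mu$ partitions have $\mu$ deviant nodes. Each loses all its crossing edges with probability $2^{-e}$. The probability that $S$ takes part in a split is therefore at most
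$$2^{r-1-tr/4}\sum_{\mu\ge0}\left(2n\,2^{-(r-1)/4}\right)^{\mu}\le2^{r-tr/4}.$$

The set $S$ is determined by a bag $B$ with $|B-S|=r$ and by the sets $B-S$ and $S-B$. Since $|S|\le|B|$, we have $|S-B|\le r$. This leaves at most $n\cdot n^r\cdot n^{r+1}\le n^{3r}$ choices. As $n^{3r}2^r\le n^{4r}\le2^{tr/8}$, the total probability is at most $\sum_{r\ge2t}2^{-tr/8}\le2^{1-t^2/4}$. QED

**Lemma 4** *Let $t\ge4$. Suppose that the interaction graph of $G$ is a spanning subgraph of $K$ that is not $t$-split. Then every $j$-pile $X$ with $j\le k$ satisfies $|X|<5t$ or $d(N(X))<3t$. Moreover, $F(G)\le n^{7t}$.*

*Proof.* Suppose that $|S|\le k+1$, $d(S)\ge2t$ and $|V-S|\ge3t$. Some component of $V-S$ has at least $t$ nodes. Otherwise a union of components would have between $t$ and $2t$ nodes, which gives a split. Since there is no split, this component misses fewer than $t$ nodes of $V-S$. Call it the *large* component.

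Assume now that $X$ is a $j$-pile with $|X|\ge5t$ and $d(N(X))\ge3t$. Put $h=n-j-1$. Starting from $X_0=X$, we construct $j$-piles $X_0,\dots,X_t$ with
$$|X_i|\ge3t,\qquad d(N(X_i))\ge3t-i.$$

Such a pile $X_i$ is a union of components of $V-N(X_i)$, and it has too many nodes to avoid the large component $C_i$. Thus $C_i$ is a block, and
$$h-t\le n-|N(X_i)|-t<|C_i|\le h.$$
For $i=0$ we also have $|C_0|>|X|-t\ge4t$, so $h>4t$. Let $X_{i+1}=C_i-v$, where $v$ is a pivot of $C_i$. Then $|X_{i+1}|\ge h-t\ge3t$. Also $N(X_{i+1})\subseteq N(X_i)\cup\{v\}$, so $d$ decreases by at most one. This completes the construction.

It follows that $h-t<|C_t|\le|C_0|-t\le h-t$, a contradiction. The first assertion is proved.

There are at most $n^{5t}$ sets with fewer than $5t$ nodes. There are at most $n^{6t+1}$ sets $S$ with $|S|\le k+1$ and $d(S)<3t$, by the count used in Lemma 3. Hence $j$-piles have at most $2n^{6t+1}$ neighborhoods. The same bound holds for $j$-bases $R$, because $d(R)\le d(N(V-R))$. A block is a pile, and it is determined by its neighborhood and one of its nodes. Altogether $F(G)\le2(n+2)n^{6t+1}\le n^{7t}$. QED

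We can now pass to the uniform distribution.

**Theorem 1** *In model U or T, let $G$ be uniformly distributed on $\mathcal C(n,k)$. For every integer $t\ge32\log n$,*
$$\Pr\left(F(G)>n^{7t}\right)\le2^{1-t^2/4}.$$
*For every $c\ge1$, we have $\mathrm E[F(G)^c]\le2n^{7c\lceil64c\log n\rceil}$.*

*Proof.* List all $k$-trees on $V$ as $K_1,K_2,\dots$. In model T, list instead all DAGs obtained from a $k$-tree by directing its edges from earlier to later nodes in an ordering along which it can be built. By (F2), $\mathcal C$ is the set of spanning subgraphs of members of the list.

Let $A_i$ be the set of spanning subgraphs of $K_i$ that are contained in none of $K_1,\dots,K_{i-1}$. The sets $A_i$ partition $\mathcal C$. Adding an edge of $K_i$ to a member of $A_i$ gives a member of $A_i$, so $A_i$ is an increasing event among the subgraphs of $K_i$.

Given $G\in A_i$, the network $G$ is a uniformly random spanning subgraph of $K_i$ conditioned on $A_i$. By (F3) and Lemma 3, it is $t$-split relative to $K_i$ with probability at most $2^{1-t^2/4}$. Lemma 4 and averaging over $i$ give the first assertion.

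Put $t_0=\lceil64c\log n\rceil$. For $t\ge t_0$ we have $n^{7c(t+1)}\le2^{t^2/8}$. Therefore
$$\mathrm E[F(G)^c]\le n^{7ct_0}+\sum_{t\ge t_0}n^{7c(t+1)}2^{1-t^2/4}\le n^{7ct_0}+1.$$
QED

**Theorem 2** *In models U and T there is a deterministic algorithm that returns the exact width and an optimal ordering of every network. For every $k$, its expected running time on a uniformly distributed member of $\mathcal C(n,k)$ is $n^{O(\log n)}$.*

*Proof.* Run Procedure Lists with $W=V$ and $j=0,1,\dots$ until a base is found, and then apply Lemma 1. On $G\in\mathcal C(n,k)$ this stops at some $j\le k$, in time polynomial in $n$ and $F(G)$. Theorem 1 bounds the expectation. QED

## 4 GENERATING RANDOM NETWORKS

We now work in all three models. Blocks, piles and bases are taken with $j=k$.

The generator keeps weighted samples of small pieces of networks and assembles larger pieces from them. It retains an assembly only if it is the canonical way to produce its result, a device due to Karp and Luby [11]. Arenas et al. [1] and Meel and de Colnet [16] reuse samples in this way for automata and grammars. Their theorems do not give our bounds directly, because the obvious grammar has a symbol for every set of nodes. We let one sample serve all sets of a given size. Theorem 1 controls both the cost of this sharing and the cost of recognizing canonical assemblies.

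A *piece* has an ordered set of $m\ge1$ *inner* nodes, an ordered set of $s\le k+1$ *outer* nodes, and a set of factors on these nodes. Every factor contains an inner node, and every outer node occurs in a factor. In the directed models the arcs form no directed cycle. In model B each inner node has exactly one family of its own, and each outer node has at most one. Pieces that differ by an order-preserving renaming are identified.

In a network, the factors meeting a nonempty set $X$ with $|N(X)|\le k+1$ form a piece, once $X$ is ordered numerically and an order on $N(X)$ is chosen. This piece determines whether $X$ is a block or a pile, and which nodes are pivots.

In models U and T, the *signature* of a piece is the number $s$. In model B it also records which outer nodes have their own family in the piece, and which ordered pairs of outer nodes are joined by a directed path. A pile is *anchored* if all its components are adjacent to the last outer node, called the *anchor*.

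A *state* $q$ consists of a kind (block, pile, or anchored pile), a size $m$, a signature, and an integer *offset* $a$ with $0\le a\le n-k-1-m$. Let $\Omega_q$ be the set of pieces of that kind, size and signature. Offsets serve only to keep separate supplies of samples. There is also a *top* state, for which $\Omega_q=\mathcal C$. The number $\nu$ of states is $O(n^3)$ in models U and T, and $2^{O(k^2)}n^2$ in model B.

A *production* splits a member of $\Omega_q$ into at most two *children*, as follows. Empty children are omitted.

1. A pile $X$, anchored or not, has one production. Its first child is the component $C$ containing the first inner node, as a block with offset $a$. Its second child is $X-C$, of the same kind as $X$, with offset $a+|C|$.
2. A block $C$ has one production for each pivot $v$. Its child is the anchored pile $C-v$, with anchor $v$ and offset $a+1$.
3. A network has one production for each base $R$. Its child is the pile $V-R$, with offset 0 and outer nodes in numerical order.

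In rules 1 and 2, the children inherit the order of the outer nodes, and a new anchor is placed last. We order the states by size, with blocks before piles of equal size and the top state last. Children then precede their parents.

Read backwards, a production consists of the children and an *instruction*. The instruction says which nodes of the parent are the inner and outer nodes of each child, and it lists the factors that belong to no child.

**Lemma 5** *Fix a state $q$ and the states of the children. Whether an instruction gives a production of a member of $\Omega_q$ does not depend on the pieces used as children. The valid instructions can be counted and drawn uniformly in time $n^{O(1)}$ in models U and T, and in time $2^{O(k^2)}n^{O(1)}$ in model B.*

*Proof.* The kinds, sizes and offsets must match the rule, and a block must have $s\le k$. In models U and T the remaining conditions are these.

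In rule 1, the first inner node goes to the block, every outer node is used by some child, and an anchor is used by every child. No factor is listed.

In rule 2, the node $v$ is joined to every outer node not used by the child, and to an arbitrary subset of the others. In model T these arcs point to $v$. The inner nodes form a connected set because the child is anchored.

In rule 3, the listed factors form an arbitrary graph, or an arbitrary DAG, on $R$.

The counts are thus products of multinomial coefficients, powers of two, and the number of DAGs on $k+1$ labelled nodes. Labelled DAGs can be counted and drawn uniformly in polynomial time [13].

In model B the nodes are distributed under the same conditions. In rule 2, every listed family contains $v$, and every outer node not used by the child occurs in a listed family. At most $k+1$ nodes are not inner to a child. Once the inner nodes of the children are chosen, only $2^{O(k^2)}$ instructions remain, and we can inspect them all.

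Consider a directed path between two of those at most $k+1$ nodes, or a directed cycle through one of them. It decomposes into listed arcs and paths between outer nodes within single children. Any other cycle would lie inside a child. So the instruction and the signatures of the children decide whether the result is acyclic, whether each node has the right number of families, and what the new signature is. QED

We declare one production of each object *canonical*. In rule 2 it uses the first pivot. In rule 3 it uses the base returned by a fixed deterministic algorithm. Applying canonical productions repeatedly gives the *derivation* of an object, a tree whose vertices are pairs $(q,u)$ with $u\in\Omega_q$.

No state occurs twice in a derivation. Indeed, the intervals $(a,a+m]$ are nested along a branch and disjoint between branches. Along a branch the size drops at every step, except possibly in passing from a pile to a block. For the same reason, the derivations of the two children of a production share no state.

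The blocks *reached* from a base $R$ are the components of $V-R$ and, recursively, the components of $C-v$ for a reached block $C$ and a pivot $v$. Let $P$ be the number of triples $(G,R,C)$ in which $G\in\mathcal C$, $R$ is a base of $G$, and $C$ is empty or a block reached from $R$.

Suppose that the derivation of $G\in\mathcal C$ contains a state $q$ other than the top, with inner set $X\subseteq V$. The *context* of $G$ at $q$ consists of:

- the canonical base of $G$;
- the sets $X$ and $N(X)$, and the anchor if $q$ is an anchored state;
- the factors that do not meet $X$.

The *side forest* consists of the subtrees hanging from the proper ancestors of $q$, off the path to $q$. At the top state there is a single context, with an empty side forest. Let $c_q$ be the number of contexts at $q$, and let $b_q$ be the total number of productions of members of $\Omega_q$.

The next lemma adapts the substitution argument of [16].

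**Lemma 6** *The context at $q$ determines the side forest. Together with the object at $q$, it determines the network. Furthermore, $b_qc_q\le n^3P$.*

*Proof.* For the top state this follows from $b_q\le P$. Let $q$ be another state, with inner set $X$ in the derivation of $G$, and let $G'$ have the same context at $q$.

The factors in which $G$ and $G'$ differ meet $X$ and lie within $X\cup N(X)$. So every set containing $X$ has the same neighborhood in both networks. The inner sets in the side forest of $G$ avoid $X\cup N(X)$, so the factors meeting them are the same in both networks.

Go up the path from $q$ in the derivation of $G$. We claim that each set on it has the same kind in $G'$. This holds for $X$ by assumption. At a step of rule 1, the children are still nonadjacent and have unchanged neighborhoods. So their union is a pile of the same kind, with the same first component. At a step of rule 2, the child is still a pile anchored at $v$, and in model T no arc leaves the parent. So the parent is a block of $G'$ with pivot $v$. The claim follows, and it also holds with $G$ and $G'$ interchanged.

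Now descend toward $X$ in the two derivations, starting from their common base. Steps of rule 1 agree. At a block, the pivot chosen by each network is also a pivot in the other. Each network chooses its first pivot, so the choices agree. Thus the paths coincide, and so do the side forests and the orders on $N(X)$. This proves the first two assertions.

Take a context, a network with that context, and any $u\in\Omega_q$. Put $u$ in place of the piece at $q$ and reapply the instructions along the path. By Lemma 5 we obtain a network $G''\in\mathcal C$. The old base $R$ is a base of $G''$, and the old pivots on the path are still pivots.

Let $C=X$ if $q$ is a block state. If $q$ is an anchored pile state, let $C$ be the nearest block above $q$ and let $v$ be the anchor. Otherwise let $C=\emptyset$. The triple $(G'',R,C)$ is counted by $P$.

For a pile state, $X$ is the union of those components of $C-v$, or of $V-R$, whose first node is at least $\min X$. This is because every component split off earlier by rule 1 contains a node smaller than $\min X$. Hence the triple and at most two further nodes, $v$ and $\min X$, determine $X$. They then determine the context and $u$. We conclude that $c_q|\Omega_q|\le n^2P$. Finally, $b_q\le n|\Omega_q|$. QED

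Algorithm Assemble is shown in Figure 2. It computes a weight function $w_q$ on each $\Omega_q$, supported on at most $\kappa$ objects. The *weight of a production* is the product of the weights of its children; an empty product is 1.

```
Algorithm Assemble: Generating networks of width at most k
Input: n, k, a sample size κ, and a test for productions.
Output: A network in 𝓒(n,k) and an estimate Z of |𝓒(n,k)|.
01. For each state q, in order:
02.   Set w_q = 0. Compute the total weight M_q of all
        productions of members of Ω_q.
03.   If M_q > 0, repeat κ times, independently:
04.     Draw such a production with probability proportional
          to its weight; let u be the object it produces.
05.     If the test accepts it, add M_q/κ to w_q(u).
06. Let w be the weight function of the top state, and Z its sum.
07. Return Z and a network drawn with probability w(G)/Z
      (the network without edges if Z = 0).
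```

**Figure 2.** Algorithm Assemble.

Lines 02 and 04 do not enumerate productions. For given child states, the total weight is the number of valid instructions times the product of the total weights of those states. One draws the child states in proportion to this quantity, then a uniform instruction, and then the children according to their weights.

A weight at a state of size $m$ is an integer multiple of $\kappa^{-2m}$, and of $\kappa^{-(2m-1)}$ for a block. By induction it is at most $2^{n^{O(1)}}$. Exact arithmetic therefore needs only polynomially many bits in $n$ and $\log\kappa$.

We analyze the algorithm with a martingale, as is customary for particle methods [4].

**Theorem 3** *Let $0<\delta\le1/6$ and $\Lambda\ge n^3P/|\mathcal C|$. Suppose that the test is deterministic and accepts only canonical productions. Suppose also that, for at least $(1-\delta)|\mathcal C|$ networks, it accepts every production in the derivation. Take $\kappa\ge\nu^3\Lambda/\delta^5$. Then $\big|Z-|\mathcal C|\big|\le2\delta|\mathcal C|$ with probability at least $1-3\delta$, and the output network is within total variation distance $6\delta$ of uniform.*

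*Proof.* Call a derivation *accepted* if all its productions are accepted. Let $\mathcal G$ be the set of networks with accepted derivations. By induction, an object whose derivation is not accepted always has weight zero.

Let $q_1,\dots,q_\nu$ be the states in order. Let $\Phi$ be a forest of accepted derivations in which no state is repeated. After $i$ stages, call a vertex of $\Phi$ *exposed* if its state has been processed and it has no parent in $\Phi$ whose state has been processed. Define $W_i(\Phi)$ as the product of $w_q(u)$ over the exposed vertices $(q,u)$. In particular, $W_0(\Phi)=1$.

Stage $i$ changes this product only if $\Phi$ has a vertex $(q_i,u)$. In that case the weights of its children are replaced by $w_{q_i}(u)$. Exactly one production of $u$ is accepted, so the conditional expectation of $w_{q_i}(u)$ is the product of those weights. Hence $W_i(\Phi)$ is a nonnegative martingale with mean 1.

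Applying this to the derivations of the children of each production gives
$$\mathrm E[M_q]\le b_q.$$
Write $W_i(G)$ when $\Phi$ is the derivation of $G$. Then $Z_i=\sum_{G\in\mathcal G}W_i(G)$ is a martingale with $Z_0=|\mathcal G|$ and $Z_\nu=Z$.

Fix $i$ and put $q=q_i$. For $u\in\Omega_q$, let $h(u)$ be the sum of $W_{i-1}(\Phi_G)$ over all $G\in\mathcal G$ whose derivation contains $(q,u)$, where $\Phi_G$ is the side forest. The ancestors of $q$ have not yet been processed, so
$$Z_i=A+\sum_{u\in\Omega_q}w_q(u)h(u).$$
Here $A\ge0$ is the contribution of the networks whose derivation avoids $q$. Both $A$ and $h$ are determined before stage $i$.

Let $H_q$ be the sum of $W_{i-1}(\Phi)$ over the contexts at $q$ of members of $\mathcal G$, where $\Phi$ is the side forest of the context. Lemma 6 gives
$$h(u)\le H_q\ \text{ for all }u,\qquad \mathrm E[H_q]\le c_q.$$

Given the earlier stages, $Z_i-A$ is a sum of $\kappa$ independent variables with values in $[0,M_qH_q/\kappa]$. Its mean is $Z_{i-1}-A$. Consequently
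$$\mathrm{Var}(Z_i\mid\text{earlier stages})\le\frac{M_qH_q}{\kappa}\,Z_{i-1}.\tag{1}$$

Let $\Gamma_i$ be the event that $M_qH_q\le(\nu/\delta)^2\Lambda|\mathcal C|$. It is determined before stage $i$. Since $b_qc_q\le\Lambda|\mathcal C|$, Markov's inequality applied separately to $M_q$ and $H_q$ shows that $\Gamma_i$ fails with probability at most $2\delta/\nu$. Define
$$Z'=Z_0+\sum_{i=1}^{\nu}\mathbf 1_{\Gamma_i}\,(Z_i-Z_{i-1}).$$
Then $Z'=Z$ with probability at least $1-2\delta$. The summands are martingale differences, so $\mathrm E[Z']=|\mathcal G|$, and (1) gives
$$\mathrm{Var}(Z')\le\frac{\nu^3\Lambda|\mathcal C|^2}{\delta^2\kappa}\le\delta^3|\mathcal C|^2.$$
By Chebyshev's inequality, $Z'$ is within $\delta|\mathcal C|$ of $|\mathcal G|$ with probability at least $1-\delta$. This proves the assertion about $Z$.

We have $\mathrm E[w(G)]\le1$ for every $G$. So for any $\mathcal A\subseteq\mathcal C$,
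$$\Pr(\text{output}\in\mathcal A)\le3\delta+\frac{\sum_{G\in\mathcal A}\mathrm E[w(G)]}{(1-2\delta)|\mathcal C|}\le\frac{|\mathcal A|}{|\mathcal C|}+6\delta.$$
QED

Theorem 1 will supply $\Lambda$ in models U and T. Model B requires one more lemma.

**Lemma 7** *In models U and B, $P\le2^{O(k^2)}n^{O(1)}|\mathcal C(n,k)|$.*

*Proof.* To *mark* a set means to add a new node having that set as its neighbors (model U) or as its parents (model B). Suppose that the interaction graph lies in a $k$-tree. Then marking a clique of at most $k$ nodes of the $k$-tree keeps the width at most $k$.

Take a triple $(G,R,C)$ counted by $P$. Use the ordering from Lemma 1, with the pivots through which $C$ is reached. By (F1) and (F2), both $R$ and $N(C)$ are cliques in a $k$-tree containing the interaction graph. Mark $R-\{\min R\}$ by node $n+1$, and mark $N(C)$ by node $n+2$. The resulting network determines the triple once we are told $\min R$ and either a node of $C$ or that $C$ is empty. Therefore
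$$P\le(n+1)^2\,|\mathcal C(n+2,k)|.$$

It remains to bound $|\mathcal C(n+1,k)|/|\mathcal C(n,k)|$. If $n=k+1$, the numerator is $2^{O(k^2)}$. Otherwise take $G\in\mathcal C(n+1,k)$ and a $k$-tree containing its interaction graph. This $k$-tree has at least three bags. At the end of a longest path in the tree of bags, we find a bag $B$ from which hang either two leaves or a path of two bags.

Deleting those two bags deletes exactly two nodes $x,y$ and leaves a $k$-tree. All neighbors of $x$ and $y$ lie in $B\cup\{x,y\}$. Delete $x$ and $y$ from $G$, choose $p\in B$, and mark $B-p$. Rename the old nodes $1,\dots,n-1$ in order, and call the new node $n$.

The result lies in $\mathcal C(n,k)$. We recover $G$ from it, given the names of $x,y,p$ and the edges or arcs on the $2k+3$ pairs in $B\cup\{x,y\}$ that meet $\{x,y\}$. The ratio is therefore at most $(n+1)^3\,3^{2k+3}$. Applying the bound on the ratio twice completes the proof. QED

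Combining these results gives the main theorem.

**Theorem 4** *There is a randomized algorithm that takes $n$, $k$ and $0<\varepsilon<1$, and returns:*

- *a network within total variation distance $\varepsilon$ of the uniform distribution on $\mathcal C(n,k)$, with an allowed ordering of induced width at most $k$;*
- *a number that approximates $|\mathcal C(n,k)|$ with relative error at most $\varepsilon$, with probability at least $1-\varepsilon$.*

*It can be made to run in time*

*(a) $n^{O(\log n)}\varepsilon^{-O(1)}$ in models U and T, whatever the value of $k$;*

*(b) $2^{O(k^2)}(n/\varepsilon)^{O(1)}$ in models U and B.*

*Proof.* Apply Theorem 3 with $\delta=\varepsilon/6$. The ordering is read from the derivation as in Lemma 1. We must supply $\Lambda$ and the test.

(a) We have $P\le\sum_{G\in\mathcal C}F(G)^2$, so Theorem 1 gives an explicit $\Lambda=n^{O(\log n)}$. Put $L=2n^{7\lceil64\log n\rceil}/\delta$.

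Productions of rule 1 are always accepted. For rules 2 and 3, run Procedure Lists with $j=k$ on the assembled object, taking $W$ to be its inner nodes or $V$. Reject as soon as a list has more than $L$ entries. If the procedure finishes, the lists reveal all pivots, or they give the canonical base by the search in Lemma 2. Accept exactly when the production is canonical.

The lists for a piece of $G$ are contained in the lists for $G$. So the derivation of $G$ is accepted whenever $F(G)\le L$. By Theorem 1 and Markov's inequality, this covers at least $(1-\delta)|\mathcal C|$ networks. There are at most $\nu\kappa$ tests, and each takes time polynomial in $n$ and $L$.

(b) Lemma 7 gives an explicit $\Lambda=2^{O(k^2)}n^{O(1)}$. The deterministic algorithm of Korhonen and Lokshtanov [12] decides in time $2^{O(k^2)}n^{O(1)}$ whether a graph has treewidth at most $k$. If so, it returns a tree decomposition, and hence an ordering, of that width. We take the first $k+1$ nodes of this ordering as the canonical base.

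To test whether $v$ is a pivot of a block, take the interaction graph of the piece and make $v$ and the outer nodes into a clique. If $v$ is a pivot, list this clique first and continue as in Lemma 1; the induced width is at most $k$. Conversely, suppose that this graph has treewidth at most $k$. It then has an ordering of induced width at most $k$ that begins with the clique, by (F2), or trivially if it has at most $k$ nodes. The first half of the proof of Lemma 1 shows that $v$ is a pivot.

This test accepts all canonical productions and no others, and it runs within the stated time. QED

## 5 APPLICATIONS

The generator of [9] produces connected DAGs. This requirement costs little, by an argument of McDiarmid, Steger and Welsh [15].

**Corollary 1** *Theorems 2 and 4 remain true, in their respective models, if $\mathcal C(n,k)$ is replaced by its connected members.*

*Proof.* Let $a_c$ be the number of members of $\mathcal C$ with $c$ components, and take one of them with $c\ge2$. Each component $A$ has an allowed ordering of induced width at most $k$ whose first node $r_A$ is, in the directed models, a source. In model B this holds because an optimal ordering can start at any node.

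Add an edge, or an arc, from any $x\notin A$ to $r_A$. If $A$ is ordered last, this is the only new edge of the induced graph. So the result belongs to $\mathcal C$.

There are $n(c-1)$ choices of $(A,x)$, and each result arises from at most two of them. Conversely, a network has fewer than $n$ edges or arcs whose removal disconnects a component. Hence $a_c\le2a_{c-1}/(c-1)$, and so $|\mathcal C|\le e^2a_1$.

Conditioning on connectivity therefore increases the expected time in Theorem 2 by a factor of at most $e^2$. For Theorem 4, run the generator $O(\log(2/\varepsilon))$ times with correspondingly smaller error, and return the first connected output, or a path if there is none. The proportion of connected networks is estimated by sampling. QED

Conditional probability tables can be attached to the generated DAGs just as in [9].

The analysis of Section 3 also covers test instances made by deleting edges from a $k$-tree. It even allows an adversary of the kind considered by Feige and Kilian [6].

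**Corollary 2** *Take any $k$-tree on $n$ nodes and delete each edge independently with probability $1/2$. Let an adversary inspect the result and restore any of the deleted edges. The algorithm of Theorem 2 finds the exact treewidth of the final graph in expected time $n^{O(\log n)}$.*

*Proof.* Restoring edges cannot create a split. Lemmas 3 and 4 give the tail bound of Theorem 1, and the rest of the argument is unchanged. QED

Neither these instances nor uniformly distributed graphs of width at most $k$ can therefore serve as exponentially hard benchmarks for triangulation.

We finish with the lower bound. Let $G(n,1/2)$ denote a uniformly random graph on $V$. The Strongish Planted Clique Hypothesis [14] asserts that there is a constant $0<\beta<1/2$ with the following property. No algorithm running in time $n^{o(\log n)}$ accepts $G(n,1/2)$ with probability at most $1/3$, and accepts with probability at least $2/3$ when a clique of size $\lceil n^\beta\rceil$ is planted in it.

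**Theorem 5** *Under this hypothesis, no algorithm that is correct on all graphs computes treewidth in expected time $n^{o(\log n)}$ on the uniform distribution over $\mathcal C(n,k)$ in model U for all $k$. The obstruction already occurs at $k=n-1$.*

*Proof.* For $k=n-1$ the distribution is $G(n,1/2)$, the $k$-tree is complete, and $d(S)=n-|S|$. Put $t=\lceil32\log n\rceil$. With probability $1-o(1)$ the graph is not $t$-split. Since $d(N(X))\ge|X|$, Lemma 4 then shows that every $j$-pile has fewer than $5t$ nodes. By Lemma 1, the treewidth is at least $n-5t$.

A graph with an independent set of size $\lceil n^\beta\rceil$ has treewidth at most $n-\lceil n^\beta\rceil$, as one sees by ordering that set last. For large $n$ this is less than $n-5t$.

Suppose that an exact algorithm has expected time at most $\tau=n^{o(\log n)}$ on $G(n,1/2)$. Given a graph, run the algorithm on its complement for $10\tau$ steps. Reject if it returns a value of at least $n-5t$, and accept otherwise. For large $n$, a planted instance is always accepted. The graph $G(n,1/2)$ is accepted with probability at most $1/10+o(1)$. This contradicts the hypothesis. QED

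Theorem 5 concerns the computation of width. It does not exclude a faster generator.

## 6 CONCLUSION

The NP-hardness of induced width does not prevent almost uniform generation under the exact constraint in quasi-polynomial time. We have proved this for every width bound in the case of undirected graphs and of Bayesian networks with topological orderings. In these classes a uniformly distributed network has few blocks. This one fact bounds both the time needed to compute the width and the number of samples that the generator must keep.

For Bayesian networks with arbitrary orderings we have obtained the weaker bound $2^{O(k^2)}n^{O(1)}$. The proof of Theorem 1 does not carry over, because adding an arc along an edge of the $k$-tree can create a moral edge outside it. Whether Theorem 1 holds in that model is open. Our generators are also approximate, so the question of Zou et al. [20] is answered here only for approximate counting and sampling. Finally, we have not treated constraints on degree or on the number of edges, and the constants in our exponents are too large for practical use.
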